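# Tight Regret Bounds for Obviously Strategyproof Budgeted Bandit Mechanisms in Large Crowds with a Fixed Task Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A requester with budget $B$ buys tasks from $K$ workers whose costs are private and whose success probabilities are unknown. A task occupies its worker for $\tau$ steps. Biswas, Jain, Mandal and Narahari gave a truthful mechanism with regret $\tilde O(K^{1/3}B^{2/3})$ against buying at the $(\tau+1)$-th best price, and asked whether randomization can improve it. We determine the optimal regret of obviously strategyproof mechanisms, randomized or not, against the $g$-th best price, where $g=\tau+1+m$ and $m\ge0$ counts spare competitors. For a fixed deadline, a fixed positive cost range, $K\ge24g^2$ and $B\ge K$, it is

$$\tilde\Theta\Big(K^{1/3}B^{2/3}\,(4/27)^{m/3}+\sqrt{KB/g}\Big).$$

Each spare competitor thus multiplies the regret by about $0.529$, until at $m\approx0.26\ln(B/K)$ it reaches the rate that is optimal with public costs. The upper bound uses only descending price offers. The lower bound, without the factor $K^{1/3}$, holds for every weakly group strategyproof mechanism. In this regime, therefore, any mechanism with regret $o(B^{2/3})$ against the original benchmark can be manipulated by $\tau+1$ colluding workers.

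**Keywords:** Multi-Armed Bandits; Budget Feasibility; Clock Auctions; Obvious Strategyproofness; Collusion; Crowdsourcing

## 1. INTRODUCTION

A requester on a crowdsourcing platform has to find out who works well and what each worker will accept. The first is learnt by handing out tasks, and the second by making workers compete. The two interfere. Testing a worker is cheap only after competition has lowered its price, but lowering prices too early drives away workers who would have turned out to be good.

Biswas et al. [6] modelled this problem with a hard budget and task deadlines. Their mechanism tests all workers at the maximum price and then runs an auction. Its regret grows like $B^{2/3}$, well above the $\sqrt B$ of ordinary bandit algorithms. They argued that this is unavoidable for deterministic mechanisms when tasks do not block workers, and left randomized mechanisms open.

Their mechanism is more robust than truthfulness requires. Up to the size of a price tick, it can be run as a descending clock: prices only fall, and a worker who refuses a price leaves. Such mechanisms are obviously strategyproof, and no group of workers can all gain by lying together [14, 15]. These properties matter in a crowd, whose members are not auction experts and can talk to one another.

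We ask how fast a mechanism with these properties can learn. The answer depends on how much competition stands behind the price that the requester hopes to match. The benchmark of [6] hires $\tau$ workers at the price set by the next best one. We let the price be set $m$ places further down the ranking, and find the optimal regret as a function of $m$.

### 1.1 Our Contributions

Throughout, costs lie in a fixed range bounded away from zero, $g=\tau+1+m$, and $\gamma=4/27$. The deadline $\tau$ is fixed unless we say otherwise.

- **The optimal regret.** For $K\ge24g^2$ and $B\ge K$, the minimax regret of obviously strategyproof mechanisms against the $g$-th price is $\tilde\Theta(K^{1/3}B^{2/3}\gamma^{m/3}+\sqrt{KB/g})$ (Theorem 1). The second term is necessary even with public costs. It takes over at $m\approx\ln(B/K)/(2\ln(27/4))$.

- **A mechanism without bids.** The upper bound is attained by a knockout tournament with descending prices, for all $K\ge g$ and $B\ge K/g$ (Theorem 2). It also satisfies the step-by-step truthfulness required in [6]. For $B\ge K$ it can be made deterministic, with $\sqrt{KB}$ in place of $\sqrt{KB/g}$ (Proposition 5).

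- **A barrier caused by collusion.** For $K\ge24g^2$ and $B\ge K$, every weakly group strategyproof mechanism has regret $\Omega(g^{-2/3}B^{2/3}\gamma^{g/3})$ (Theorem 6). This holds for every deadline, and even if coalitions evaluate deviations in expectation over the mechanism's coins. With $m=0$, it gives a negative answer to the randomization question of [6] for collusion-resistant mechanisms.

Our lower bounds do not cover mechanisms that are merely truthful. Our improvements on $B^{2/3}$ require $m>0$, or permission to leave steps idle (Corollary 10). The lower bounds show that some such relaxation is necessary.

## 2. RELATED WORK

Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [10] proved $T^{2/3}$ lower bounds for deterministic truthful pay-per-click auctions. Babaioff, Kleinberg and Slivkins [2] obtained $\tilde O(\sqrt T)$ welfare regret with a randomized mechanism that is truthful in expectation. Feng, Liaw and Zhou [12] obtain $\tilde O(\sqrt T)$ revenue regret with myopic bidders. For procurement, Chen, Feng and Zhao [9] give $\tilde O(T^{2/3})$ welfare regret with exact truthfulness, and $\tilde O(\sqrt T)$ with approximate truthfulness under a margin condition. None of these works has a budget or blocked workers. The closest work to ours is [6], whose model we use. We know of no earlier regret characterization for obviously strategyproof or group strategyproof bandit mechanisms.

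Budget feasible mechanisms were introduced by Singer [16]. Posted-price versions appear in [4, 8], and clock auctions in [5]. In those papers the buyer does not have to learn a seller's value by hiring it repeatedly. Obvious strategyproofness is due to Li [14], and the incentive properties of clock auctions are developed by Milgrom and Segal [15].

Measuring difficulty by the number of extra competitors goes back to Bulow and Klemperer [7]; see also [11]. Several ingredients of our mechanism have precedents:

- Pricing some agents from a random sample of the others is the method of [13].
- Keeping an incumbent and testing challengers in turn is used in streaming bandits [1].
- Our trial prices resemble Weber's prevailing charges [18], and we intersect confidence intervals over time as in [2].
- Subsampling gives the rate $\tilde O(\sqrt{KT/g})$ for non-strategic bandits with $g$ best arms [19].

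The new elements are the schedule of trial lengths and the lower bounds that match it.

## 3. THE MODEL

There are $K$ workers. Worker $i$ has an unknown quality $q_i\in[0,1]$ and a private cost $c_i\in[\underline c,1]$ per task, where $0<\underline c<1$. Money is scaled so that the maximum cost is 1.

The requester posts one task per step until it stops. A task given to $i$ at step $t$ has outcome $s_{i,t}$, and these outcomes are independent Bernoulli$(q_i)$ variables. The outcome is observed at step $t+\tau$, when $i$ becomes available again. Thus $\tau=1$ means no blocking. We call $s=(s_{i,t})$ the *realization*.

A *mechanism* draws a random seed and then, one action at a time, posts tasks and puts questions to workers. Every run is finite. Each possible cost prescribes an answer to each question. A sealed-bid mechanism is the special case that begins by asking everyone for its cost.

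Worker $i$ receives $n_i$ tasks and total payment $P_i$, and has utility $U_i=P_i-c_in_i$. All mechanisms in this paper are **budget feasible**, meaning $\sum_iP_i\le B$ in every run. They are also **individually rational**, meaning that a truthful worker has $U_i\ge0$ in every run.

| Symbol | Description |
|---|---|
| $K,\ B,\ \tau$ | Number of workers, budget, deadline |
| $v_i$ | The ratio $q_i/c_i$ |
| $v_{(k)}$ | The $k$-th largest ratio |
| $m,\ g$ | Spare competitors, and $g=\tau+1+m$ |
| $\gamma,\ \delta,\ \Lambda$ | $4/27$, $\ 1-\underline c$, $\ 2\ln(KB)$ |
| $n_S$ | $\sum_{i\in S}n_i$ |

Table 1: Notation

**Definition 1 (Obviously Strategyproof).** *Fix any seed. Consider a question at which costs $c$ and $c'$, both consistent with the worker's earlier answers, prescribe different answers. A mechanism is obviously strategyproof (OSP) if, at every such question, the worst utility that a worker of cost $c$ can get by continuing truthfully is at least the best utility it can get by acting as $c'$. Worst and best range over all realizations and all costs of the others that are consistent with the history.*

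**Definition 2 (Group Strategyproof).** *A mechanism is (weakly) group strategyproof (GSP) if, for every cost vector, realization and seed, no set of workers has a joint misreport that strictly increases the utility of each member. It is GSP in expectation if the same holds for every cost vector and realization when utilities are averaged over the seed.*

The notation $\tilde O$, $\tilde\Theta$ hides constants that depend on $\tau$ and $\underline c$, and powers of $\log(KB)$ whose exponent may depend on $\tau$.

## 4. BUDGETED MAB MECHANISMS WITH SPARE COMPETITORS

### 4.1 The Benchmark

A requester who knows the qualities can offer each worker $i$ the price $q_i/v_{(g)}$. The best $g$ workers accept, and each unit of money buys $v_{(g)}$ expected successes. We therefore define

$$\mathbb E[R]=Bv_{(g)}-\mathbb E\Big[\sum_i q_in_i\Big].$$

For $m=0$ this is Equation (8) of [6]. The *regret of a mechanism* is the supremum of $\mathbb E[R]$ over all qualities and costs, with truthful workers. The mechanism knows $m$.

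**Theorem 1** *Fix $\tau\ge1$ and $\underline c\in(0,1)$. For all $m\ge0$, $K\ge24g^2$ and $B\ge K$, the smallest regret of an OSP mechanism is*

$$\tilde\Theta\Big(K^{1/3}B^{2/3}\gamma^{m/3}+\sqrt{KB/g}\Big).$$

Here is an informal reason for the constant. Suppose that a mechanism probes the costs of a fraction $u$ of the crowd, giving up those workers, before it tests the others $x$ times each.

- With probability $(1-u)^g$, the probe misses a group of $g$ cheap workers. The tests are then overpriced and waste about $Kx$.
- With probability $u^g$, the probe uses up all $g$ workers of slightly higher quality. This costs about $B/\sqrt x$.

The first expected loss times the square of the second is $KB^2\big(u^2(1-u)\big)^g$, and the maximum of $u^2(1-u)$ is $4/27$.

### 4.2 Proposed Mechanism

The mechanism keeps a *team* of $\tau$ workers and brings in challengers in random order. Each challenger takes a trial, at a price derived from the team's current prices. Then prices fall until one worker leaves. Later challengers get longer trials.

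**Rounds.** A round consists of $\tau$ steps and gives one task to each of $\tau$ distinct workers. A worker used in two consecutive rounds keeps its position, and newcomers take the vacated positions. Any sequence of rounds therefore respects the deadline without idling. The outcomes of a round are known by the end of the next one.

**Schedules.** A schedule consists of a number $N\in[1,B]$, an integer $J$ with $\tau<J\le K$, and precisions

$$1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_J\ge1/N.$$

Put $x_j=\lceil\sigma_j^{-2}\rceil$. We choose the schedule in Section 4.4.

**Confidence bounds.** Let $\hat q_{i,k}$ be the mean of worker $i$'s first $k$ outcomes. Let $q_i^-$ be the largest of $0$ and the numbers $\hat q_{i,k}-\sqrt{\Lambda/k}$. Let $q_i^+$ be the smallest of $1$ and the numbers $\hat q_{i,k}+\sqrt{\Lambda/k}$. In both cases $k$ runs up to the smaller of $x_J$ and the number of outcomes observed so far. Over time, $q_i^-$ never falls and $q_i^+$ never rises.

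---

**ALGORITHM 1: Knockout mechanism**

1. Order the workers uniformly at random and name them by position. Set $A=\{1,\dots,\tau\}$, $p_i=1$ for $i\in A$, and $V_\tau=0$.
2. For each stage $j=\tau+1,\dots,J$:
   - **(a) Trial.** Repeat the following cycle $x_j+1$ times. Offer worker $j$ the price $p_j=\min\{1,q_j^+/V_{j-1}\}$, read as 1 if $V_{j-1}=0$. If it refuses, go to (c). Otherwise run one round with $j$ and $\tau-1$ members of $A$, and then one round with $A$.
   - **(b) Duel.** Choose $i\in A\cup\{j\}$ with the smallest ratio $q_i^-/p_i$ and offer it $p_i-1/B$. If it accepts, this becomes $p_i$. Repeat until someone refuses. The other $\tau$ workers form the new $A$.
   - **(c) Update.** Set the *level* $V_j=\min_{i\in A}q_i^-/p_i$.
3. Run rounds with $A$.

Every task is paid its worker's current price. A worker who refuses leaves for good. The price 1 counts as accepted, and a price below $\underline c$ as refused. The mechanism stops as soon as it cannot pay for the next task.

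---

A truthful worker accepts exactly the prices that are at least its cost.

### 4.3 Properties of the Proposed Mechanism

- **Budget feasibility and individual rationality.** The stopping rule enforces the budget. A truthful worker is paid at least its cost for every task.

- **Obvious strategyproofness.** Each worker's prices never rise, so the usual argument for clock auctions [14, 15] applies. Consider the first offer at which a worker departs from the truth. If it refuses a price at or above its cost, it earns nothing further, while the truth earns a nonnegative amount at every later step. If it accepts a price below its cost, it earns a nonpositive amount at every later step, while the truth earns zero. Neither comparison depends on the seed, the realization or the other workers.

- **Truthfulness at every step.** The same comparison holds for each step separately, as Definition 1 of [6] requires.

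- **Group strategyproofness.** If a joint misreport changes the run, consider the first changed answer. The worker who gives it does not gain, by the same comparison.

### 4.4 Upper Bound Analysis

**Theorem 2** *Fix $\tau$ and $\underline c$. For all $m\ge0$, $K\ge g$ and $B\ge K/g$, there is a schedule with which Algorithm 1 has regret $\tilde O(K^{1/3}B^{2/3}\gamma^{m/3}+\sqrt{KB/g})$.*

We may assume $B\ge3$. Write $v^*=v_{(g)}$, and call a fixed set of $g$ workers with the largest ratios *good*.

To compute expectations, we draw an i.i.d. sequence of outcomes for each worker in advance, independently of the order, and reveal one outcome per task. We analyse the run in which the stopping rule is ignored. The real run is a prefix of it.

Call the outcomes *clean* if $|\hat q_{i,k}-q_i|\le\sqrt{\Lambda/k}$ for all $i$ and all $k\le x_J$. Since $x_J\le2B^2$, Hoeffding's inequality shows that this fails with probability at most $4KB^2e^{-2\Lambda}\le1/B$. On clean outcomes, $q_i^-\le q_i\le q_i^+$. Moreover, both bounds are within $2\sqrt{\Lambda/k}$ of $q_i$ once $k\le x_J$ outcomes have been observed.

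Let $e_j=\max\{0,v^*-V_j\}$. Let $a_j$ be the position of the $(\tau+1)$-th last good worker among positions $1,\dots,j$, with $a_j=0$ if there are at most $\tau$ of them.

**Lemma 3** *The levels $V_j$ are nondecreasing. On clean outcomes, $e_j\le3\underline c^{-2}\sqrt\Lambda\,\sigma_{a_j}$ for $\tau\le j\le J$.*

**Proof:** During stage $j$, the ratios $q_i^-/p_i$ of the old team never fall, so they stay at least $V_{j-1}$. A duel removes a worker with the smallest of $\tau+1$ ratios. Hence $V_j\ge V_{j-1}$.

Suppose that a good worker $i$ leaves in stage $k$. If it leaves during its trial, then $q_i^+/V_{k-1}<c_i$, so $V_k\ge V_{k-1}>v^*$.

If it leaves in the duel, then it has the smallest ratio, and $\underline c\le p_i<c_i+1/B$. Every participant in the duel has at least $x_k$ observed outcomes. Therefore

$$V_k\ \ge\ \frac{q_i^-}{p_i}\ \ge\ \frac{q_i}{c_i+1/B}-\frac{2\sqrt\Lambda\,\sigma_k}{\underline c}\ \ge\ v^*-\frac1{B\underline c^2}-\frac{2\sqrt\Lambda\,\sigma_k}{\underline c}.$$

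Since $\sigma_k\ge1/B$, in both cases $e_k\le3\underline c^{-2}\sqrt\Lambda\,\sigma_k$.

If $a_j>0$, positions $a_j,\dots,j$ hold $\tau+1$ good workers. Only $\tau$ workers remain after stage $j$, so one of these has left in a stage $k$ with $a_j\le k\le j$. Then $e_j\le e_k$ and $\sigma_k\le\sigma_{a_j}$. If $a_j=0$, use $e_j\le1/\underline c$. ■

Let $\pi(k)$ be the probability that $k$ given positions contain at most $\tau$ good workers.

**Lemma 4** *Suppose that $\Gamma\ge1$ and $\eta>0$ satisfy*

$$\sigma_a\,\pi(j-1-a)\le\Gamma N\sigma_j^2\qquad(0\le a<j\le J),\tag{1}$$

$$\sigma_a\,\pi(J-a)\le\Gamma\eta\qquad(0\le a\le J).\tag{2}$$

*Then $\mathbb E[R]=O\big(\tau\Gamma\Lambda^{3/2}(JN+B\eta)\big)$, with a constant that depends only on $\underline c$.*

**Proof:** Unclean outcomes contribute at most $(1/B)\cdot Bv^*=O(1)$. Assume from now on that the outcomes are clean.

Define the *loss* of a task of quality $q$ bought at price $p$ to be $v^*p-q$. The regret is the expected total loss plus $v^*$ times the unspent budget, and less than 1 is unspent. The bounds on losses below are nonnegative, so they can be summed over the unstopped run.

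In stage $j$, a team member has $q_i\ge p_iV_{j-1}$, so its task loses at most $e_{j-1}$. The challenger has $q_j^+\ge p_jV_{j-1}$, so its task loses at most $e_{j-1}+q_j^+-q_j$. The stage has at most $2\tau(x_j+1)\le6\tau\sigma_j^{-2}$ tasks. Its loss is therefore at most

$$6\tau\sigma_j^{-2}e_{j-1}+1+\sum_{k=1}^{x_j}2\sqrt{\Lambda/k}\ =\ 6\tau\sigma_j^{-2}e_{j-1}+O(N\sqrt\Lambda).$$

In Step 3, a task at price $p$ loses at most $pe_J$. The real run thus loses at most $Be_J$ in that step.

It remains to bound $\mathbb E[\sigma_{a_j}]$. Group the indices $0\le a\le j$ by the interval $(2^{-r-1},2^{-r}]$ that contains $\sigma_a$. There are at most $1+\log_2N=O(\Lambda)$ groups. A group with last index $a$ contributes at most $2\sigma_a\Pr[a_j\le a]=2\sigma_a\pi(j-a)$. Hence

$$\mathbb E[\sigma_{a_j}]=O(\Lambda)\cdot\max_{0\le a\le j}\sigma_a\pi(j-a).$$

By Lemma 3 and (1), each stage has expected loss $O(\tau\Gamma\Lambda^{3/2}N)$. By (2), Step 3 has expected loss $O(\Gamma\Lambda^{3/2}B\eta)$. ■

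**Proof of Theorem 2:** Any $r$ given workers all avoid $k$ given positions with probability at most $(1-k/K)^r$. Put $\nu=\lfloor g/(\tau+1)\rfloor$.

*Case 1: $\nu<\ln B$.* Put $\mu=m+1=g-\tau$. If $k$ positions hold at most $\tau$ good workers, then some $\mu$ good workers avoid them. So

$$\pi(k)\le\binom g\tau(1-k/K)^\mu.$$

Take $J=K$ and

$$N=\max\big\{1,\ (B/K)^{2/3}\gamma^{\mu/3},\ (B/K)^{1/2}\big\}.$$

For $u\in[0,1]$ define

$$\alpha(u)=N^{-1/2}\Big(\tfrac13e^{2-3u}\Big)^{\mu/2},\qquad\beta(u)=N^{-3/4}\big(\gamma e^{3-3u}\big)^{\mu/4},$$

and $f(u)=\max\{\alpha(u),\beta(u),1/N\}$. Set $\sigma_j=\min\{1,f(j/K)\}$ for $j\ge1$.

Apply $y\le e^{y-1}$ to $y=3(1-d)$, to $y=\frac32(1-d)$ and to $y=1-d$. For $d\in[0,1]$ this gives

$$1-d\le\tfrac13e^{2-3d},\qquad(1-d)^2\le\tfrac49e^{1-3d},\qquad(1-d)^4\le e^{-3d}.$$

For $0\le d\le u\le1$, these three inequalities yield, respectively,

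$$(1-u)^\mu\le N\alpha(u)^2,\qquad(1-d)^\mu\alpha(u-d)\le N\beta(u)^2,\qquad(1-d)^\mu\beta(u-d)\le\beta(u).\tag{3}$$

Since $Nf(u)\ge1$, both $\beta(u)$ and $1/N$ are at most $Nf(u)^2$.

To check (1), let $u=(j-1)/K$. Use the first inequality of (3) for $a=0$, and the other two with $d=u-a/K$ for $a\ge1$. We get

$$\sigma_a\Big(1-\frac{j-1-a}K\Big)^\mu\le Nf(u)^2\le e^3Nf(j/K)^2,$$

where the last step uses $\mu\le K$. This gives (1) with $\Gamma=e^3\binom g\tau$ whenever $f(j/K)\le1$. Otherwise $\sigma_j=1$ and (1) is trivial.

To check (2), note that $\pi(K)=0$, which handles $a=0$. For $a\ge1$, inequality (3) with $u=1$ gives

$$\sigma_a(a/K)^\mu\le\max\{N\beta(1)^2,\ \beta(1),\ 1/N\}.$$

The middle term is the geometric mean of the other two, and $N\beta(1)^2=N^{-1/2}\gamma^{\mu/2}$. So (2) holds with $\eta=\max\{N^{-1/2}\gamma^{\mu/2},1/N\}$.

The choice of $N$ ensures $B\eta\le KN$. Lemma 4 now gives

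$$\mathbb E[R]=O\Big(\tau\binom g\tau\Lambda^{3/2}KN\Big).\tag{4}$$

In this case $g=O(\tau\ln B)$, so $g$ and $\binom g\tau$ are polylogarithmic. Since $K\le gB$, we have $KN\le K^{1/3}B^{2/3}\gamma^{m/3}+2g\sqrt{KB/g}$, as required.

*Case 2: $\nu\ge\ln B$.* Form $\tau+1$ disjoint groups of $\nu$ good workers. If $k$ positions hold at most $\tau$ good workers, some group avoids them. So $\pi(k)\le(\tau+1)e^{-k\nu/K}$. Take

$$N=\max\{1,\sqrt{B\nu/K}\},\qquad J=\lceil(K/\nu)\ln B\rceil,\qquad\sigma_j=\max\{e^{-j\nu/(2K)},1/N\}.$$

Then $\tau<J\le K$. Also $\sigma_J=1/N$, because $N\le\sqrt B$. For $a\le j$ we have

$$\sigma_ae^{-(j-a)\nu/K}\le\sigma_j\le N\sigma_j^2,\qquad\sigma_{j-1}\le2\sigma_j.$$

Hence (1) and (2) hold with $\Gamma=2(\tau+1)$ and $\eta=1/N$. Finally, $\nu\ge g/(2\tau+2)$ and $B\ge K/g$ give $JN+B/N=\tilde O(\sqrt{KB/g})$. ■

The random order can be replaced by randomness in the outcomes. Either some worker is noisy enough to supply random bits, or all qualities are easy to estimate.

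**Proposition 5** *Fix $\tau$ and $\underline c$. For $B\ge K\ge g$, a deterministic mechanism with all the properties of Section 4.3 has regret $\tilde O(K^{1/3}B^{2/3}\gamma^{m/3}+\sqrt{KB})$.*

**Proof:** Lowering $g$ only raises the benchmark. At $g=(\tau+1)\lceil\ln B\rceil$ the second term of the bound already dominates, so we may assume that $g$ is at most this value. Use the schedule of Case 1, for which (4) holds, and let $n=\lceil N\rceil$.

Observe $n$ pairs of outcomes from every worker, at price 1. Let $D_i$ count the pairs of worker $i$ whose two outcomes differ. Each pair differs with probability $\theta_i=2q_i(1-q_i)$. By Chernoff bounds, except with probability $O(1/B)$, for every $i$:

- $D_i\ge12\Lambda$ implies $n\theta_i\ge6\Lambda$;
- $D_i<12\Lambda$ implies $n\theta_i\le24\Lambda$.

Suppose that some $D_i\ge12\Lambda$. Observe $Kn$ further pairs from the first such worker, still at price 1. Except with probability $O(1/B)$, at least $3K\Lambda$ of them differ. Each differing pair gives an independent fair bit [17]. Give each worker a key of $\lfloor3\Lambda\rfloor$ bits. The keys are distinct except with probability $O(1/B)$, and sorting by them then gives a uniform order. Run Algorithm 1 with this order and fresh outcomes.

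Suppose instead that every $D_i<12\Lambda$. All variances are then $O(\Lambda/n)$. By Bernstein's inequality, except with probability $O(1/B)$, all empirical means are within $O(\Lambda/n)$ of the qualities. Define $q_i^-$ by subtracting this error bound and truncating at zero. Apply the duel rule to all $K$ workers until $\tau$ remain, and hire those. Some good worker leaves. As in Lemma 3, all remaining ratios are from then on at least $v^*-O(\Lambda/n)$. The loss is $O(B\Lambda/n)=O(KN\Lambda)$, since $N^2\ge B/K$.

In both cases the preliminary rounds contain $O(\tau KN)$ tasks, each of which loses at most $1/\underline c$. Prices never rise, so Section 4.3 applies. ■

### 4.5 Lower Bound Analysis

The following bounds do not use blocking. They hold for every deadline, and also when steps may be left idle.

**Theorem 6** *Let $g\ge2$. The following bounds on regret against $Bv_{(g)}$ hold with constants that depend only on $\underline c$.*

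*(a) If $K\ge2g$ and $B\ge K/g$, every mechanism has regret $\Omega(\sqrt{KB/g})$, even if costs are public.*

*(b) If $K\ge24g^2$ and $B\ge K$, every mechanism that is GSP, or GSP in expectation, has regret $\Omega(g^{-2/3}B^{2/3}\gamma^{g/3})$. Only coalitions of size $g$ are needed.*

*(c) If $K\ge24g^2$ and $B\ge K$, every OSP mechanism has regret $\Omega(g^{-1}K^{1/3}B^{2/3}\gamma^{g/3})$.*

Part (a) is the standard bandit bound; compare [19]. We use three kinds of instances, where $S$ is a set of $g$ workers.

- In the *null instance*, all costs are 1 and all qualities are $1/2$.
- In $C_S$, the members of $S$ instead have cost $\underline c$.
- In $Q_S$, the members of $S$ instead have quality $1/2+\epsilon$.

Write $\Pr_0$ and $\Pr_S$ for probabilities under the null instance and under $Q_S$. Whenever all costs are 1, budget feasibility and individual rationality imply $\sum_in_i\le B$ in every run.

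**Lemma 7** *In $C_S$,*
$$\mathbb E[R]\ge\tfrac12\,\mathbb E\Big[\sum_{i\in S}U_i+\delta\sum_{i\notin S}n_i\Big].$$
*In $Q_S$, $\ \mathbb E[R]\ge\epsilon\,\mathbb E[B-n_S]$, and $B-n_S$ is never negative.*

**Proof:** In $C_S$ the regret is $\frac1{2\underline c}\mathbb E[B-\underline c\sum_in_i]$. Now use $U_i\ge0$ and

$$B\ge\sum_iP_i=\sum_iU_i+\underline c\sum_in_i+\delta\sum_{i\notin S}n_i.$$

In $Q_S$ the benchmark is $B/2+\epsilon B$, and the expected reward is at most $B/2+\epsilon\,\mathbb E[n_S]$. ■

Thus, in $C_S$, any utility left to the cheap workers counts as regret. The incentive constraints will force the mechanism to leave them some.

**Lemma 8** *Let $k,M\ge1$ and $\epsilon=1/(4\sqrt{kM})$. Let $E$ be an event determined by the seed and the outcomes of the tasks posted up to some stopping time. Suppose that on $E$ at most $M$ of those tasks went to $S$. Then*

$$\Pr\nolimits_S[E]\ge e^{-3}\big(\Pr\nolimits_0[E]-e^{-8k}\big).$$

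**Proof:** Draw the outcomes of the successive tasks given to $S$ in advance, as signs $Y_1,Y_2,\dots$. The event $E$ depends on them only through the first $\lfloor M\rfloor$. The likelihood ratio of these is $L=\prod_l(1+2\epsilon Y_l)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\ln L\ge2\epsilon\sum_lY_l-4\epsilon^2M.$$

By Hoeffding's inequality, $\sum_lY_l\ge-4\sqrt{kM}$ except with null probability $e^{-8k}$. When this holds, $\ln L\ge-3$. ■

We will use the two lemmas together as follows. Let $S$ be uniformly random. Suppose that events $E_S$ satisfy the hypothesis of Lemma 8, imply $n_S\le B/2$, and have average null probability at least $\frac18(2/3)^g$. Take $k=g$, and note that $e^{-8g}\le\frac1{16}(2/3)^g$. Then the average regret over the instances $Q_S$ is

$$\Omega\big((2/3)^gB/\sqrt{gM}\big).\tag{5}$$

**Lemma 9** *Let $K\ge24g^2$ and $\theta\in\{1/3,2/3\}$, and let $H$ be a set of at least $(\theta-\frac1{8g})K$ workers. Draw $g$ workers uniformly without replacement. Whatever the earlier draws, each draw lies in $H$ with probability at least $\theta(1-\frac1{2g})$. In particular, all of them lie in $H$ with probability at least $\theta^g/2$.*

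**Proof:** The conditional probability is at least $(|H|-g)/K\ge\theta-\frac1{6g}\ge\theta(1-\frac1{2g})$. Also $(1-\frac1{2g})^g\ge\frac12$. ■

**Proof of Theorem 6(a):** Form $G=\lfloor K/g\rfloor\ge2$ disjoint sets of $g$ workers. One of them, $S$, receives at most $B/G$ tasks in null expectation. Put $M=3B/(2G)$, so that $1\le M\le3B/4$. By Markov's inequality, $\Pr_0[n_S\le M]\ge1/3$. Lemma 8 with $k=1$ and Lemma 7 give regret $\Omega(B/\sqrt M)=\Omega(\sqrt{GB})$ in $Q_S$. ■

**Proof of Theorem 6(b):** If $B<64g4^g$, the claimed expression is at most $2\sqrt B$, and (a) suffices. So assume $B\ge64g4^g$, and put

$$x=(2^gB/g)^{2/3},\qquad M=2gx\le B/2.$$

Let $\mathcal G$ consist of the realization and the seed if the mechanism is GSP, and of the realization alone if it is GSP in expectation. The null instance and $C_S$ have the same qualities, so we can run them with the same realization and seed. Let $\bar n_i=\mathbb E[n_i\mid\mathcal G]$ in the null instance. Call $i$ *heavy* if $\bar n_i>x$, and *light* otherwise.

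In $C_S$, the coalition $S$ could report cost 1 and reproduce the null run. There, individual rationality gives $P_i\ge n_i$. Each member would therefore obtain conditional expected utility at least $\delta\bar n_i$. Some member must not gain from this deviation. So in $C_S$,

$$\mathbb E\Big[\sum_{i\in S}U_i\ \Big|\ \mathcal G\Big]\ge\delta\min_{i\in S}\bar n_i.\tag{6}$$

Draw $S$ uniformly and independently of everything else.

Suppose that with probability at least $1/2$ there are at least $K/3$ heavy workers. By Lemma 9, all of $S$ is heavy with probability at least $3^{-g}/4$. By (6) and Lemma 7, the average regret over the instances $C_S$ is $\Omega(3^{-g}x)$.

Otherwise, with probability at least $1/2$ there are at least $2K/3$ light workers. Then all of $S$ is light with probability at least $(2/3)^g/4$. Given any $\mathcal G$ for which $S$ is light, Markov's inequality gives $n_S\le M$ with probability at least $1/2$. So (5) applies to $E_S=\{n_S\le M\}$, and gives regret $\Omega\big((2/3)^gB/(g\sqrt x)\big)$.

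For our choice of $x$, both expressions equal $g^{-2/3}B^{2/3}\gamma^{g/3}$. ■

**Proof of Theorem 6(c):** Let $R_0=g^{-1}K^{1/3}B^{2/3}\gamma^{g/3}$. If $B/K<g^34^g$, then $R_0\le\sqrt{KB/g}$, and (a) suffices. So assume $B/K\ge g^34^g$, and put

$$T=\big\lceil g^{-1}4^{g/3}K^{1/3}B^{2/3}\big\rceil.$$

Then $K/g\le T\le B/2$ and $R_0\le3^{-g}B/g^2$.

Consider a run in which all costs are 1. A worker becomes *exposed* at the first question to it for which costs 1 and $\underline c$ prescribe different answers. At that moment, let $\kappa_i$ be the largest value of $n_i$ over all realizations consistent with the history, with all costs equal to 1. Call the worker *protected* if $\kappa_i>B/(2g)$.

With the same seed and realization, the run in $C_S$ agrees with the null run until the first member $i$ of $S$ is exposed. By acting as if its cost were 1, this worker could in the best case obtain at least $\delta\kappa_i$, by individual rationality. Definition 1 therefore guarantees that in $C_S$,

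$$U_i\ge\delta\kappa_i.\tag{7}$$

Stop the null run as soon as $T$ tasks have been posted, or $\lceil2K/3\rceil$ workers have been exposed, or the run ends. At this time at least $K/3-1$ workers are unexposed, which is enough for Lemma 9 with $\theta=1/3$. One of the following four cases has null probability at least $1/4$. In each, $S$ is uniform and independent of the run.

1. *The run has ended with fewer than $T$ tasks.* The null regret is $\frac12\mathbb E[B-\sum_in_i]=\Omega(B)$.

2. *$T$ tasks have been posted.* With probability at least $3^{-g}/2$, no member of $S$ is exposed, and the same $T$ tasks are posted in $C_S$. Given this, $S$ is uniform among the unexposed workers, of whom there are at least $2g$. So on average at least half of the tasks go to workers outside $S$. Lemma 7 gives regret $\Omega(3^{-g}T)=\Omega(R_0)$.

3. *$\lceil2K/3\rceil$ workers are exposed, and at least $K/(16g)$ of them are protected.* By Lemma 9, with probability at least $3^{-g}/(32g)$, the first member drawn for $S$ is protected and all the others are unexposed. By (7) and Lemma 7, the regret is $\Omega(3^{-g}B/g^2)=\Omega(R_0)$.

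4. *$\lceil2K/3\rceil$ workers are exposed, and fewer than $K/(16g)$ of them are protected.* Let $H$ be the set of exposed, unprotected workers who have so far received at most $16gT/K$ tasks. At most $K/(16g)$ workers have received more, so $|H|\ge(\frac23-\frac1{8g})K$.

   Let $E_S$ be the event that this case occurs and $S\subseteq H$. It is determined at the stopping time. By Lemma 9, its average null probability is at least $\frac18(2/3)^g$. On $E_S$, the set $S$ has received at most $M=16g^2T/K$ tasks so far. Its members are unprotected, so $n_S\le B/2$ whatever the later outcomes are. Hence (5) gives regret
   $$\Omega\big((2/3)^gBg^{-3/2}\sqrt{K/T}\big)=\Omega(R_0).$$

In every case, some instance has regret $\Omega(R_0)$. ■

**Proof of Theorem 1:** The upper bound follows from Theorem 2 and Section 4.3. For the lower bound, $\gamma^{g/3}$ and $\gamma^{m/3}$ differ by a constant that depends on $\tau$. If $g\le\ln B$, the factor $1/g$ in Theorem 6(c) is logarithmic, and we combine (a) and (c). If $g>\ln B$, then $K^{1/3}B^{2/3}\gamma^{g/3}\le\sqrt{KB/g}$, and (a) suffices. ■

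We end with two consequences. The first concerns the original benchmark, and the second concerns the optimum with known costs and qualities.

**Corollary 10** *Suppose that steps may be left idle, and that $B\ge K\ge24(\tau+1)^2$. The smallest regret of an OSP mechanism against $Bv_{(\tau+1)}$ is*

$$\tilde\Theta\big(K^{1/3}B^{2/3}\gamma^{\tau/3}+\sqrt{KB/\tau}\big),$$

*where the hidden factors do not depend on $\tau$.*

**Proof:** Run the mechanism for deadline 1 with $m=\tau-1$, and wait for each task to finish before posting the next. This slows the run by a factor $\tau$. The lower bound follows from Theorem 6 with $g=\tau+1$, as in the previous proof. ■

**Corollary 11** *Fix $\tau$ and $\underline c$. Let $(\tau+1)\lceil\ln B\rceil\le g\le K/2$ and $B\ge K/g$. On instances in which at least $g$ workers share the best ratio, Algorithm 1 has regret $\tilde O(\sqrt{KB/g})$ against $Bv_{(1)}$. This is optimal up to logarithmic factors, even with public costs.*

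**Proof:** Here $v_{(1)}=v_{(g)}$, so Case 2 of Theorem 2 gives the upper bound. The instances used in Theorem 6(a) are of this form. ■

## 5. CONCLUSION AND FUTURE WORK

For a fixed deadline and a large crowd, we have determined the regret of obviously strategyproof budgeted bandit mechanisms up to logarithmic factors. Against the benchmark of [6], the rate $B^{2/3}$ is forced by resistance to collusion, with or without randomization. Against prices further down the ranking, each spare competitor multiplies the regret by $(4/27)^{1/3}$. Logarithmically many of them bring it down to the non-strategic rate.

Three questions remain open:

(a) Is the factor $K^{1/3}$ necessary for group strategyproof mechanisms, as it is for obviously strategyproof ones?

(b) What is the optimal regret without idling when $\tau$ grows with $B$? Our bounds then differ by factors that can be exponential in $\tau$.

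(c) What is the optimal regret in crowds with fewer than $24g^2$ workers, where Theorem 2 still applies but Theorem 6(b) and (c) do not?
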